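# A derivative-free method with polylogarithmic evaluation complexity for banded sums of monotone maps

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study equations $F(x)=0$, $x\in\Omega$, in which $F$ is a sum of monotone $L$-Lipschitz terms, one for each window of $b$ consecutive variables. The terms are black boxes, and one evaluation returns their separate values at a common point. We assume that a solution exists and that $\Omega$ is a product of closed convex sets on groups of at most $b$ consecutive variables. We give a deterministic method that reduces the residual to $\varepsilon L$ times the initial distance from the solution set in $(\log(4b/\varepsilon))^{O(b^2)}$ evaluations. The bound is independent of the dimension and needs no symmetry, differentiability, strong monotonicity or error bound. As a consequence, a recursion of $m$ nonexpansive maps in fixed dimension can be approximated in polylogarithmically many parallel rounds of evaluations. Only evaluations are counted; we do not bound the arithmetic between them.

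**Keywords:** Nonlinear monotone equations, Derivative-free, Evaluation complexity, Partial separability.

**AMS Subject Classification:** 47H05, 65H10, 90C56, 90C60.

**Contents:** 1. Introduction. 2. Motivation and the algorithm. 3. Global convergence. 4. R-linear convergence rate. 5. Examples. 6. Conclusion.

## 1. Introduction

Let $F:\mathbb R^n\to\mathbb R^n$ be monotone and let $\Omega\subseteq\mathbb R^n$ be closed and convex. We seek a point of the solution set $\Omega^*$ of

$$F(x)=0,\qquad x\in\Omega. \tag{1.1}$$

Many derivative-free methods for (1.1) follow Solodov and Svaiter [13]. They find a trial point $z_k$ and set

$$x_{k+1}=P_\Omega\left[x_k-\frac{F(z_k)^T(x_k-z_k)}{\|F(z_k)\|^2}F(z_k)\right]. \tag{1.2}$$

Koorapetse and Kaelo [10] obtain $z_k$ from a hybrid conjugate gradient direction based on the memoryless BFGS update. Their six test problems are diagonal or tridiagonal, and their method's evaluation counts hardly change with $n$. This raises a question. Can a band structure guarantee a small number of evaluations, however large and ill-conditioned the system is?

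For affine $F$ it can, since $O(b)$ evaluations recover a matrix of bandwidth $b$ [2]. For nonlinear Lipschitz $F$, the general bounds are polynomial in the accuracy or in the dimension. The anchored extragradient method needs $O(1/\varepsilon)$ evaluations for a relative residual $\varepsilon$ [15]. Cutting-plane methods have logarithmic dependence on $\varepsilon$, with a factor at least $n$ [12]. The faster quasi-Newton rates of [9] also depend on $n$ and require more smoothness.

We consider partially separable maps, in the spirit of Griewank and Toint [7]:

$$F(x)=\sum_{i=1}^nE_i^TG_i(E_ix),\qquad E_ix=(x_i,\dots,x_{\min\{i+b-1,n\}}). \tag{1.3}$$

Each term $G_i$ is monotone and $L$-Lipschitz, and is otherwise unknown. An *evaluation* at $x$ returns $G_1(E_1x),\dots,G_n(E_nx)$, as is available when $F(x)$ is assembled term by term.

The closest earlier work concerns convex minimization. Dong et al. [3] minimize a sum of low-dimensional convex functions with a nearly linear total number of calls to single terms, and Ghadiri et al. [6] obtain a weighted version. Those calls are chosen one after another, so the bounds do not give a small number of simultaneous evaluations. For small treewidth, Dong, Lee and Ye [4] achieve nearly linear running time, with about $\sqrt n$ successive interior point steps.

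Our main result, Theorem 3.8, applies when $\Omega^*\neq\emptyset$ and $\Omega$ is a product of sets on at most $b$ consecutive variables each, such as $\mathbb R^n$ or $\mathbb R^n_+$. From any $x_0$ it finds $x\in\Omega$ with

$$\|F(x)\|\le\varepsilon L\operatorname{dist}(x_0,\Omega^*)\quad\text{after at most}\quad\big(\log(4b/\varepsilon)\big)^{Cb^2}\quad\text{evaluations.} \tag{1.4}$$

Throughout, $\log$ has base 2 and $C$ is an absolute constant that may change between statements. To our knowledge no such bound was known, even when the terms are gradients. Methods that remain in the span of the observed values of $F$, including that of [10], need $\Omega(1/\varepsilon)$ evaluations on the same class (Example 5.2).

The result has two limitations. It concerns information, so exact computation with known data is free, and we do not claim a practical algorithm. It also requires monotone terms and access to their values. Section 5 gives two classes for which the values of $F$ alone suffice.

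Section 2 describes the method and Section 3 proves (1.4). Section 4 combines it with (1.2) to treat arbitrary convex constraints. Examples and concluding remarks follow.

## 2. Motivation and the algorithm

Sampling a low-dimensional monotone term on a region reduces the uncertainty about it by any fixed factor. However, the errors of $N$ terms add up. A direct argument therefore asks for relative accuracy $1/N$ in each term, which costs a power of $N$. We avoid this by giving each term a short list of regions. Every remaining candidate solution will pass through listed regions whose *total* uncertainty exceeds the current uncertainty by only a polylogarithmic factor.

We first treat a regularized subproblem. A *chain of width $b$* is a map

$$A(z)=\sum_{k=1}^NE_k^TA_k(E_kz),\qquad N\ge2,$$

with monotone terms $A_k$. Here each $E_k$ selects at most $b$ coordinates, and for each $k$ at most $b$ coordinates occur both in the first $k$ terms and in the remaining terms. In one *round*, every term may be evaluated at one point of its own.

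**Assumption 2.1.** Numbers $R,M,\mu>0$ are known such that:

1. $A$ has a zero $z^*$ with $\|z^*\|\le R$.
2. $\|A_k(w)\|\le M$ whenever $\|w\|\le R$.
3. For every coordinate $j$, one of the terms is a known scalar map $z_j\mapsto\mu z_j+c_j$.

We rescale so that $R=M=1$. This replaces $\mu$ by $\mu R/M\le1$.

For each term we keep a compact set $Z_k$ of possible pairs (argument, value). For a known term from item 3, it is the graph over $[-1,1]$. For every other term it is initially $\{(w,g):\|w\|,\|g\|\le1\}$.

We linearize monotonicity by the lifting that underlies Fitzpatrick's function [5]. For vectors $a=(\sigma,w,g,t)$ with scalar $\sigma$ and $t$, put

$$\ell(w,g)=(1,w,g,w^Tg),\qquad [a,a']=\sigma t'+\sigma't-w^Tg'-w'^Tg.$$

These vectors have dimension at most $D=2b+2$, and

$$[\ell(w,g),\ell(w',g')]=(w-w')^T(g-g'). \tag{2.1}$$

Let $C_k$ be the convex cone generated by $\ell(Z_k)$. Its section $\sigma=1$ is compact, and $|[a,a']|\le4\sigma(a)\sigma(a')$ on $C_k$. For $d\in C_k$ define

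$$O_k(d)=C_k\cap(d-C_k),\qquad h_k(d)=\max\{|[u,u']|:u,u'\in O_k(d)\}.$$

The set $O_k(d)$ is compact and convex. The function $h_k$ is homogeneous of degree two, and $h_k(d)\le h_k(c)$ if $c-d\in C_k$.

Let $V$ be the linear space of sequences $p=(p_1,\dots,p_N)$ of the form

$$p_k=(\sigma,E_kz,g_k,t_k),\qquad\sum_kE_k^Tg_k=0,\qquad\sum_kt_k=0.$$

We write $\sigma(p)$ and $z(p)$ for the common $\sigma$ and $z$. Directly from the definition,

$$\sum_k[p_k,p_k]=0\qquad(p\in V). \tag{2.2}$$

The set of candidates and its uncertainty are

$$P=\{p\in V:\sigma(p)=1,\ p_k\in C_k\text{ for all }k\},\qquad\tau=\sup_{p\in P}\sum_kh_k(p_k).$$

The sequence $p_k^*=\ell(E_kz^*,A_k(E_kz^*))$ belongs to $P$, and $\tau\le4N$.

A *spanner* of a bounded subset of a finite-dimensional space is a linearly independent subset that represents every member with coefficients in $[-2,2]$; see [1]. One always exists: choose a basis of the span, within the set, whose absolute determinant is at least half the supremum, and apply Cramer's rule.

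For a target accuracy $\delta\in(0,1)$, set

$$H=\lceil\log N\rceil+1,\quad K=(10H)^{6D},\quad W=8D^3K,\quad\eta=\frac1{32D^4W^2},\quad\xi=\frac{\mu\delta^2}{64D^2N},$$

$$S=\left\lceil\log\frac{32N}{\mu\delta^2}\right\rceil,\qquad T=\left\lceil3D\ln\frac{32D^2}{\xi}\right\rceil.$$

**Algorithm 2.2.** Repeat Steps 1–4 $S$ times, treating all terms in parallel. Then return $z(p)$ for any $p\in P$.

1. Choose finite lists $\mathcal D_k\subset C_k$ as in Lemma 3.3. This requires no evaluation.
2. For each $d\in\mathcal D_k$, take a spanner of $O_k(d)$. Divide its cube of coefficients into closed cubes of side $\eta$. The corresponding nonempty pieces of $O_k(d)$ are the *cells*.
3. For each cell $Y$ on which $[a,a]\le-\xi$ everywhere, put $Y_1=Y$ and do the following for $i=1,\dots,T$. Let $a_i$ be the centroid of $Y_i$ in the affine hull of $Y$. Evaluate $A_k$ at $w_i=w(a_i)/\sigma(a_i)$, and set
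$$\gamma_i=\ell(w_i,A_k(w_i)),\qquad Y_{i+1}=\{a\in Y_i:[a,\gamma_i]\ge[a_i,\gamma_i]\}.$$
4. Delete from $Z_k$ every $(w,g)$ such that $[\ell(w,g),\gamma]<0$ for some $\gamma$ obtained for this term.

In Step 3, $a_i\ne0$, so $\sigma(a_i)>0$ and $\|w_i\|\le1$. By (2.1) and monotonicity, Step 4 never removes $p^*$ from $P$.

## 3. Global convergence

Our hypotheses on (1.1) are the following.

**Assumption 3.1.** The map $F$ has the form (1.3), with monotone $L$-Lipschitz terms and with $b$ and $L>0$ known. An evaluation returns the separate values of the terms.

Each coordinate occurs in at most $b$ terms, so $F$ is monotone and $bL$-Lipschitz. We analyze Algorithm 2.2 first and return to $F$ in Lemma 3.7.

The main tool concerns sequences of matrices of low rank. A function $Q:X\times Y\to\mathbb R$ has *rank at most $r$* if the functions $Q(\cdot,y)$ span a space of dimension at most $r$. A *weighted rectangle* for a function $q$ is a set $X'\times Y'$, together with a number $\omega>0$ such that $|q|\le\omega$ on $X'\times Y'$.

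**Lemma 3.2.** *Let $Q_0,\dots,Q_{N'}:X\times Y\to[-1,1]$ have rank at most $r$, where $N'\le N$ and $X,Y$ are disjoint sets. Suppose that*

$$q_k(x,y):=Q_k(x,y)-Q_{k-1}(x,y)\ge-f_k(x)-f_k(y),$$

*where $f_k\ge0$ and $\sum_kf_k(v)\le1$ for all $v\in X\cup Y$. Put $K_r=(10H)^{6r}$. Then each $q_k$ has a family of at most $K_r$ weighted rectangles with the following property. For every $(x,y)$, one can choose from each family a rectangle containing $(x,y)$ so that the chosen weights sum to at most $K_r$.*

*Proof.* We use induction on $r$. For $r=0$, take $X\times Y$ with weight $1/N$. Let $r\ge1$. A stopping-time construction will produce intervals on which some entry stays large. Elimination with that entry as pivot then lowers the rank.

*Step 1: windows.* Call $1,\dots,N'$ the *steps*. Halve this interval repeatedly, down to singletons, and call the resulting intervals *windows*. Their depths lie in $\{0,\dots,H-1\}$. An interval of steps contains at most $2H$ maximal windows. The *times* of an interval $\{k_1,\dots,k_2\}$ are $k_1-1,\dots,k_2$.

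Put $\lambda_j=(4H)^{-j}$ for $0\le j\le H$. For each $v\in X\cup Y$ we construct decreasing sets of steps $U_j(v)$, starting with all steps, such that

$$k\in U_j(x)\cap U_j(y)\ \Longrightarrow\ |Q_{k-1}(x,y)|,\ |Q_k(x,y)|\le\lambda_j. \tag{3.1}$$

Suppose the sets $U_j$ are given and $j<H$. For a window $I$, let

$$B_j(I)=\Big\{v:I\subseteq U_j(v),\ \sum_{k\in I}f_k(v)\le\frac{\lambda_{j+1}}{4H}\Big\}.$$

This set grows when $I$ shrinks. The *$j$-windows of $v$* are the maximal windows $I$ with $v\in B_j(I)$. They cover $U_j(v)$, except for steps with $f_k(v)>\lambda_{j+1}/(4H)$. We call those steps the *$j$-jumps of $v$*. There are at most $16H^2/\lambda_j$ of them.

An *entry of $I$* is a sequence $k\mapsto Q_k(x,y)$, over the times of $I$, with $x,y\in B_j(I)$. Its absolute value is at most $\lambda_j$, and its decreases sum to at most $\lambda_{j+1}/(2H)$.

If $I$ has depth $e$, put $\theta_I=\lambda_{j+1}(1-e/(2H))$. Let $\alpha$ be the last time at which some entry is below $-\theta_I$, or $-\infty$ if there is none. Let $\beta$ be the first time at which some entry exceeds $\theta_I$, or $+\infty$ if there is none. Define

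$$I^-=\{k\in I:k\le\alpha\},\quad I^0=\{k\in I:\alpha+1<k<\beta\},\quad I^+=\{k\in I:k>\beta\}.$$

These intervals cover $I$, apart from at most two *exceptional* steps, $\alpha+1$ and $\beta$. They have three properties.

- **(a)** If $k\in I^0$, every entry has absolute value at most $\lambda_{j+1}$ at times $k-1$ and $k$.
- **(b)** Each nonempty $I^\pm$ has a *pivot*: an entry of absolute value at least $\lambda_{j+1}/2$ at all times of $I^\pm$. Take the entry defining $\alpha$ or $\beta$, and use the bound on its decreases.
- **(c)** If $I\subseteq I'$, then $I^0\subseteq(I')^0$.

To prove (c), let $I\ne I'$ and $k\in I\setminus(I')^0$. Then $\alpha(I')\ge k-1$ or $\beta(I')\le k$. In the first case, some entry of $I'$ is below $-\theta_{I'}+\lambda_{j+1}/(2H)\le-\theta_I$ at time $k-1$. In the second case, some entry exceeds $\theta_I$ at time $k$. It restricts to an entry of $I$, so $k\notin I^0$.

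Let $U_{j+1}(v)$ be the union of the sets $I^0$ over the $j$-windows of $v$. Suppose $k\in U_{j+1}(x)\cap U_{j+1}(y)$. The $j$-windows of $x$ and $y$ containing $k$ are nested, and the smaller one, $I$, has $x,y\in B_j(I)$ and $k\in I^0$. Thus (a) gives (3.1) for $j+1$.

*Step 2: the number of windows.* Fix $v$ and let $n_j$ be its number of $j$-windows. Each is either a maximal window in $U_j(v)$, or a child of a window on which $\sum f_k(v)>\lambda_{j+1}/(4H)$. At each depth there are at most $16H^2/\lambda_j$ such parents. Also, for $j\ge1$, the set $U_j(v)$ is a union of at most $n_{j-1}$ intervals. Hence

$$n_0\le1+32H^3,\qquad n_j\le2Hn_{j-1}+32H^3/\lambda_j.$$

Since $\lambda_{j-1}=4H\lambda_j$, induction gives

$$n_j\le64H^3/\lambda_j. \tag{3.2}$$

*Step 3: elimination.* Fix $j$, a window $I$, and a nonempty $J\in\{I^-,I^+\}$ with pivot $(x_0,y_0)$. Restrict to $x,y\in B_j(I)$ and to the times of $J$. Divide $Q_k$ and $f_k$ by $\lambda_j$.

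Every entry is now bounded by 1 and has total variation at most 3, because its decreases sum to at most $1/(8H^2)$. The pivot $\pi_k=Q_k(x_0,y_0)$ satisfies $|\pi_k|\ge1/(8H)$. Write

$$Q_k=\widehat Q_k+\widetilde Q_k,\qquad\widehat Q_k(x,y)=Q_k(x,y_0)Q_k(x_0,y)/\pi_k.$$

The columns of $\widetilde Q_k$ lie in the column space of $Q_k$ and vanish at $x_0$. So $\widetilde Q_k$ has rank at most $r-1$.

Let $\Delta$ denote the increment from $k-1$ to $k$. Then $|\Delta\widehat Q_k(x,y)|\le\varphi_k(x)+\varphi_k(y)$, where

$$\varphi_k(x)=8H|\Delta Q_k(x,y_0)|+64H^2|\Delta\pi_k|,\qquad\varphi_k(y)=8H|\Delta Q_k(x_0,y)|.$$

With $\Lambda=256H^2$, we have $|\widetilde Q_k|\le\Lambda$ and $\sum_{k\in J}(f_k+\varphi_k)(v)\le\Lambda$. The induction hypothesis therefore applies to $\widetilde Q_k/\Lambda$, with the functions $(f_k+\varphi_k)/\Lambda$.

Round each $\varphi_k(v)$ up to the nearest number in $\{\Lambda2^{-i}:0\le i<H\}$. The rounded value is at most $2\varphi_k(v)+\Lambda/N$, so these values sum over $J$ to at most $3\Lambda$. Split each rectangle for $\Delta\widetilde Q_k$ according to the two rounded values, and add those values to its weight.

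After undoing the scaling, we have at most $H^2K_{r-1}$ weighted rectangles for each $q_k$ with $k\in J$. They cover every pair $x,y\in B_j(I)$ on $J$ with total weight at most

$$\Lambda(K_{r-1}+6)\lambda_j\le1792H^2K_{r-1}\lambda_j. \tag{3.3}$$

*Step 4: the families.* For step $k$, take all rectangles from Step 3. For each $0\le j\le H$, add the *plain* rectangle

$$\{x:k\in U_j(x)\}\times\{y:k\in U_j(y)\}$$

with weight $2\lambda_j$, which is valid by (3.1). The family has at most $2H^4K_{r-1}+H+1\le K_r$ members.

Fix $(x,y)$. For each $k$, let $j$ be the largest index with $k\in U_j(x)\cap U_j(y)$. If $j=H$, or if $k$ is a $j$-jump of $x$ or $y$, choose the plain rectangle.

Otherwise $k$ lies in nested $j$-windows $I\subseteq I'$ of these two points, and $x,y\in B_j(I)$. By (c) and the maximality of $j$, we have $k\notin I^0$. If $k$ is exceptional for $I$, choose the plain rectangle. If not, use the rectangle chosen for $(x,y)$ in Step 3 on $I^-$ or $I^+$.

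By (3.2), (3.3) and the count of jumps, the total weight is at most

$$H\big[128H^3(3584H^2K_{r-1}+4)+64H^2\big]+2N\lambda_H\le10^6H^6K_{r-1}=K_r.\qquad\square$$

We apply this lemma to the pairing between candidates and their dual multipliers.

**Lemma 3.3.** *At every stage of Algorithm 2.2 there are lists $\mathcal D_k\subset C_k$, each of size at most $(DK+1)^D$, with the following property. For every $p\in P$ there are $d_k\in\mathcal D_k$ and $c\in W\cdot P$ such that*

$$d_k-p_k\in C_k,\qquad c_k-d_k\in C_k\qquad(1\le k\le N).$$

*In particular, $\sum_kh_k(d_k)\le W^2\tau$.*

*Proof.* Let $\mathcal S$ be the set of sequences $s=(s_1,\dots,s_N)$ of linear functionals such that

$$s_k\ge0\text{ on }C_k,\qquad\sum_ks_k(p_k)=\sigma(p)\quad\text{for all }p\in V.$$

It contains each sequence that has the functional $\sigma$ in one position and zero elsewhere. Put $Q_k(p,s)=\sum_{i\le k}s_i(p_i)$. On $P\times\mathcal S$ these functions increase with $k$ from 0 to 1.

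*Rank.* Fix $k$, and call a coordinate shared if it occurs both in the first $k$ terms and in the others. Consider these linear functionals of $p\in V$:

- $\sigma(p)$ and $\sum_{i\le k}t_i$;
- the shared coordinates of $z(p)$;
- the shared coordinates of $\sum_{i\le k}E_i^Tg_i$.

There are at most $D$ of them. If they all vanish, then $(p_1,\dots,p_k,0,\dots,0)\in V$, and so $Q_k(p,s)=0$ for every $s$. Hence $Q_k$ has rank at most $D$.

Lemma 3.2, with $f_k=0$, now gives at most $K$ weighted rectangles for each function $(p,s)\mapsto s_k(p_k)$.

*The lists.* Fix $k$, and restrict all functionals to the span of $\{p_k:p\in P\}$. The functionals $s_k$ then form a bounded set, since $0\le s_k(p_k)\le1$. For each rectangle $X'\times Y'$ of weight $\omega$, fix a spanner of $\{s_k/\omega:s\in Y'\}$.

For $p\in P$, let $\mathcal L(p)$ be the union of these spanners over the rectangles with $p\in X'$. Every member of $\mathcal L(p)$ takes a value in $[0,1]$ at $p_k$. Fix a spanner of $\mathcal L(p)$ and call it the *type* of $p$. There are at most $(DK+1)^D$ types.

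Suppose $p'$ has the same type as $p$. The members of this type are bounded by 1 at $p'_k$. Applying the spanner property twice gives

$$s_k(p_k')\le4D^2\omega\quad\text{for every rectangle of weight $\omega$ containing }(p,s). \tag{3.4}$$

For each type, take a spanner $e_1,\dots,e_{D'}$ of $\{p_k':p'\text{ has this type}\}$, and put $d=2\sum_ie_i$ into $\mathcal D_k$.

Given $p$, let $d_k$ be the member associated with its type. Then $d_k-p_k$ is a nonnegative combination of the $e_i$, so it lies in $C_k$. By (3.4) and Lemma 3.2,

$$\sum_ks_k(d_k)\le8D^3K=W\qquad\text{for all }s\in\mathcal S. \tag{3.5}$$

Note also that $\sigma(d_k)\le2D\le W$.

*Existence of $c$.* The set

$$\mathcal K=\{c:c_k-d_k\in C_k,\ \sigma(c_k)=W\text{ for all }k\}$$

is nonempty, convex and compact. Suppose it misses $V$. Then some linear functional $\sum_k\psi_k$ vanishes on $V$ and has a positive minimum on $\mathcal K$.

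Let $m_k$ be the minimum of $\psi_k$ on the section $\sigma=1$ of $C_k$. Put $\psi_k'=\psi_k-m_k\sigma$ and $\beta=-\sum_km_k$. Then $\psi'_k\ge0$ on $C_k$, and $\sum_k\psi_k'=\beta\sigma$ on $V$. Evaluating at $p^*$ shows that $\beta\ge0$. The minimum on $\mathcal K$ equals

$$\sum_k\big(\psi_k(d_k)+(W-\sigma(d_k))m_k\big)=\sum_k\psi_k'(d_k)-W\beta>0.$$

For small $\zeta>0$, the sequence $(\psi_1'+\zeta\sigma,\psi_2',\dots,\psi_N')/(\beta+\zeta)$ therefore belongs to $\mathcal S$ and violates (3.5).

Thus there is $c\in\mathcal K\cap V$. It satisfies $c/W\in P$, so $\sum_kh_k(d_k)\le\sum_kh_k(c_k)\le W^2\tau$. $\square$

In the next two lemmas, a superscript $+$ marks objects after one pass through Steps 1–4.

**Lemma 3.4.** *For $d\in\mathcal D_k$ and $u,u'\in O_k(d)\cap C_k^+$,*

$$[u,u']\ge-2D^2\big(\xi+4D^2\eta h_k(d)\big).$$

*Proof.* We first show that a cell $Y$ treated in Step 3 misses $C_k^+$. Since $\sigma\le2D$ on $Y$, direct substitution gives

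$$[a_i,\gamma_i]=\frac{[a_i,a_i]}{2\sigma(a_i)}\le-\frac{\xi}{4D},\qquad|[a,\gamma_i]|\le8D\quad(a\in Y).$$

Suppose $a^*\in Y\cap C_k^+$. Then $[a^*,\gamma_i]\ge0$, so no cutting functional is constant on $Y$. With $\theta=\xi/(32D^2)$, the set $(1-\theta)a^*+\theta Y$ survives all $T$ cuts. Its volume is at least $\theta^D\operatorname{vol}Y$.

By Grünbaum's theorem [8], a halfspace whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume. Since $(1-1/e)^T<e^{-T/3}\le\theta^D$, we have a contradiction.

If $a,a'$ lie in one cell, expansion in the spanner gives

$$|[a,a]-[a',a']|=|[a-a',a+a']|\le4D^2\eta h_k(d).$$

Every untreated cell contains a point with $[a,a]>-\xi$. Consequently

$$[a,a]\ge-\xi-4D^2\eta h_k(d)\qquad(a\in O_k(d)\cap C_k^+). \tag{3.6}$$

By Carathéodory's theorem, $u=\sum_iu_i$ and $u'=\sum_ju_j'$, where each sum has at most $D$ nonnegative multiples of points of $\ell(Z_k^+)$. All summands lie in the convex set $O_k(d)\cap C_k^+$, and each pairs to zero with itself by (2.1). Hence $[u_i,u_j']=2[a,a]$ for $a=(u_i+u_j')/2$. Apply (3.6) and sum. $\square$

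**Lemma 3.5.** *One pass through Steps 1–4 gives $\tau^+\le\tau/2+4D^2N\xi$.*

*Proof.* Let $p\in P^+\subseteq P$, and take $d_k$ from Lemma 3.3. Put $\beta_k=2D^2(\xi+4D^2\eta h_k(d_k))$.

If $u,u'\in O_k^+(p_k)$, then $u$, $u'$, $p_k$, $p_k-u$ and $p_k-u'$ all lie in $O_k(d_k)\cap C_k^+$. By Lemma 3.4, all their pairings are at least $-\beta_k$. The identity

$$[p_k,p_k]=[u,u']+[p_k-u,u']+[p_k,p_k-u']$$

gives $[u,u']\le[p_k,p_k]+2\beta_k$. Also $-[u,u']\le\beta_k\le[p_k,p_k]+2\beta_k$. Hence $h_k^+(p_k)\le[p_k,p_k]+2\beta_k$.

Summing, and using (2.2) and Lemma 3.3, we obtain

$$\sum_kh_k^+(p_k)\le4D^2N\xi+16D^4\eta W^2\tau=4D^2N\xi+\tau/2.\qquad\square$$

**Theorem 3.6.** *For a chain of width $b$ satisfying Assumption 2.1, and $\delta\in(0,1)$, Algorithm 2.2 returns $z$ with $\|z-z^*\|\le\delta R$. The number of rounds is at most*

$$(\log4N)^{Cb^2}\,\log^2\frac{2NM}{\mu R\delta}.$$

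*Proof.* We work in the scaling $R=M=1$. By Lemma 3.5, the final uncertainty satisfies

$$\tau\le4N2^{-S}+8D^2N\xi\le\mu\delta^2/4.$$

Let $p\in P$ and $\bar p=(p+p^*)/2\in P$. Both $p_k/2$ and $p_k^*/2$ lie in $O_k(\bar p_k)$, so $[p_k,p_k^*]\le4h_k(\bar p_k)$.

If $k$ is the known term of coordinate $j$, then $p_k$ is a convex combination of lifted points of its graph. By (2.1) and Jensen's inequality, $[p_k,p_k^*]\ge\mu(z_j(p)-z_j^*)^2$. Summing over these terms gives $\mu\|z(p)-z^*\|^2\le4\tau\le\mu\delta^2$.

In one pass, each term has at most $(DK+1)^D(4/\eta)^D\le K^{4D}=(10H)^{24D^2}$ cells. It is therefore evaluated at most $(10H)^{24D^2}ST$ times in all. Within a pass, different terms do not wait for each other, so this also bounds the number of rounds. $\square$

We now return to $F$ and remove the dependence on the length of the chain.

**Lemma 3.7.** *Suppose Assumption 3.1 holds. Let $x\in\mathbb R^n$, $\mu>0$, $\delta\in(0,1)$ and $\kappa=1+bL/\mu$. Let $z^*$ be the solution of $F(z^*)+\mu(z^*-x)=0$. Then at most $(\log(4b\kappa/\delta))^{Cb^2}$ evaluations suffice to find $z$ with*

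$$\|z-z^*\|\le\delta\|F(x)\|/\mu.$$

*Proof.* Translate so that $x=0$, and evaluate there. The map $\Phi(z)=F(z)+\mu z$ is $\mu$-strongly monotone and $\kappa\mu$-Lipschitz. Thus

$$z\mapsto z-\Phi(z)/(\mu\kappa^2) \tag{3.7}$$

is a contraction with factor $(1-\kappa^{-2})^{1/2}$. Its fixed point is $z^*$, and $\|z^*\|\le R:=\|F(0)\|/\mu$. After $n_0=\lceil2\kappa^2\ln(5/\delta)\rceil$ iterations, the error has shrunk by the factor $\delta/5$. We use this iteration only in the analysis.

Partition the coordinates into consecutive blocks of length $bn_0$, the last possibly shorter. For each block, let $J$ be its union with the adjacent blocks. Let $\Phi_J$ be obtained by fixing the variables outside $J$ at zero and keeping the components in $J$. It satisfies the same strong monotonicity and Lipschitz bounds. Its zero $z^J$ has norm at most $R_J=\|F(0)_J\|/\mu$, and $\sum_JR_J^2\le3R^2$.

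The map $\Phi_J$ is the sum of the restrictions of the terms $G_i-G_i(0)$ that meet $J$ and of the known terms $\mu z_j+F(0)_j$. Ordered by their first coordinates, these form a chain of width $b$ with $N\le7bn_0$. If $R_J=0$, put $\hat z^J=0$. Otherwise Assumption 2.1 holds with radius $R_J$ and $M=(L+2\mu)R_J$. Theorem 3.6 then gives $\hat z^J$ with $\|\hat z^J-z^J\|\le\delta R_J/5$.

Define $z$ on each block by the corresponding $\hat z^J$. A component of $\Phi$ depends only on coordinates within distance $b-1$. So $n_0$ iterations of (3.7) from zero, for $\Phi$ and for $\Phi_J$, agree on the block that defines $J$. The triangle inequality gives

$$\|z-z^*\|\le\frac{2\delta}5\Big(\sum_JR_J^2\Big)^{1/2}+\frac{\delta R}5\le\delta R.$$

All subproblems are solved simultaneously, and each $G_i$ occurs in at most four of them. Terms whose indices are congruent modulo $b$ use disjoint variables. Hence $4b$ evaluations carry out one round of every subproblem. Finally, $\log N=O(\log(4b\kappa/\delta))$ and $M/(\mu R_J)\le2\kappa$, so Theorem 3.6 gives the stated count. $\square$

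**Theorem 3.8.** *Suppose Assumption 3.1 holds and $\Omega^*\ne\emptyset$. Let $\Omega$ be a product of known closed convex sets, each on at most $b$ consecutive coordinates. Given $x_0\in\mathbb R^n$ and $\varepsilon\in(0,1)$, a deterministic method finds $x\in\Omega$ with*

$$\|F(x)\|\le\varepsilon L\operatorname{dist}(x_0,\Omega^*)$$

*using at most $(\log(4b/\varepsilon))^{Cb^2}$ evaluations. It does not need to know this distance.*

*Proof.* The map $\widetilde F(z)=F(z)+L(z-P_\Omega z)$ satisfies Assumption 3.1 with constant $2L$. Apply Lemma 3.7 to it at $x_0$, with

$$\mu=L\Big(\frac{\varepsilon}{6b}\Big)^2,\qquad\delta=\frac{\varepsilon\mu}{6b^2L},$$

and return $x=P_\Omega z$. The number of evaluations is as claimed.

Let $x^*\in\Omega^*$ be nearest to $x_0$, and put $R=\|x_0-x^*\|$. Monotonicity and the projection inequality give

$$L\operatorname{dist}(z^*,\Omega)^2\le\widetilde F(z^*)^T(z^*-x^*)=\mu(x_0-z^*)^T(z^*-x^*).$$

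The last inner product is therefore nonnegative, so $\|x_0-z^*\|$ and $\|z^*-x^*\|$ are both at most $R$. It follows that $\operatorname{dist}(z^*,\Omega)\le\varepsilon R/(6b)$.

Also $\|\widetilde F(x_0)\|\le2bLR$, so $\|z-z^*\|\le\varepsilon R/(3b)$. Therefore

$$\|F(x)\|\le\|F(z^*)\|+bL\|x-z^*\|\le\mu R+(b+1)L\operatorname{dist}(z^*,\Omega)+bL\|z-z^*\|\le\varepsilon LR.\qquad\square$$

## 4. R-linear convergence rate

For an arbitrary closed convex $\Omega$, we use Lemma 3.7 to supply the trial point in (1.2). The outer iteration and its analysis follow the hybrid projection–proximal method [14]. What is new is the cost of one iteration.

Fix $\mu>0$ and $x_0\in\Omega$, and put $\kappa=1+bL/\mu$. If $F(x_k)=0$, stop. Otherwise obtain $z_k$ from Lemma 3.7 with $x=x_k$ and $\delta=1/(16\kappa^2)$, and apply (1.2).

**Assumption 4.1.** There is $\nu>0$ such that $\nu\operatorname{dist}(x,\Omega^*)\le\|F(x)\|$ for all $x$ in a neighbourhood of $\Omega^*$.

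The corresponding assumption in [10] has $\|F(x)\|^2$ on the right. We use the first power, because a Lipschitz map cannot satisfy the squared version at small positive distances from $\Omega^*$.

**Theorem 4.2.** *Suppose Assumption 3.1 holds and $\Omega^*\ne\emptyset$. Each iteration uses at most $(\log(4b\kappa))^{Cb^2}$ evaluations, and the iterates stop at or converge to a point of $\Omega^*$. If Assumption 4.1 also holds and $\mu\le\nu/4$, then for all sufficiently large $k$,*

$$\operatorname{dist}(x_{k+1},\Omega^*)\le\tfrac12\operatorname{dist}(x_k,\Omega^*),$$

*and the convergence is R-linear.*

*Proof.* Let $z^*$ be the exact point in Lemma 3.7. Since $\|F(x_k)\|\le\kappa\mu\|x_k-z^*\|$, we have $\|z_k-z^*\|\le\|x_k-z^*\|/(16\kappa)$. Hence $z_k\ne x_k$ and

$$\|F(z_k)-\mu(x_k-z_k)\|\le\kappa\mu\|z_k-z^*\|\le\tfrac{\mu}{8}\|x_k-z_k\|.$$

So the angle between $F(z_k)$ and $x_k-z_k$ is acute, with sine at most $1/8$. Let $y_k$ be the point inside the brackets in (1.2). Then

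$$\|y_k-z_k\|\le\tfrac18\|x_k-z_k\|,\qquad\|x_k-y_k\|^2\ge\tfrac{63}{64}\|x_k-z_k\|^2.$$

The point $y_k$ is the projection of $x_k$ onto the halfspace $\{y:F(z_k)^T(y-z_k)\le0\}$, which contains $\Omega^*$. For every $x^*\in\Omega^*$ we obtain

$$\|x_{k+1}-x^*\|^2\le\|x_k-x^*\|^2-\tfrac{63}{64}\|x_k-z_k\|^2. \tag{4.1}$$

Thus the iterates are bounded, $x_k-z_k\to0$ and $F(z_k)\to0$. Any cluster point $\bar x$ lies in $\Omega^*$, and (4.1) shows that $x_k\to\bar x$.

Under the additional hypotheses, the error bound applies at $z_k$ for large $k$. Therefore

$$\operatorname{dist}(x_{k+1},\Omega^*)\le\|y_k-z_k\|+\frac{\|F(z_k)\|}{\nu}\le\frac{13}{32}\|x_k-z_k\|\le\frac12\operatorname{dist}(x_k,\Omega^*),$$

where the last step uses (4.1). That inequality also gives $\|x_k-\bar x\|\le2\operatorname{dist}(x_k,\Omega^*)$, which proves R-linear convergence. $\square$

With $\mu=\nu/4$ and fixed $b$, the cost of each eventual halving is polylogarithmic in the condition number $L/\nu$.

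## 5. Examples

Since our bounds concern information, we give analytical examples in place of numerical tests.

**Example 5.1 (Nonexpansive recursions).** Let $m\ge2$, and let $T_1,\dots,T_m:\mathbb R^d\to\mathbb R^d$ be nonexpansive in the Euclidean norm, with $\|T_j(0)\|\le1$. Define $y_0=0$ and $y_j=T_j(y_{j-1})$. Direct computation takes $m$ successive evaluations. Reducing this number is the aim of parallel-in-time methods such as parareal [11].

Use block variables $u_1,\dots,u_m$, with $u_0=0$, and put $F_j(u)=u_j-T_j(u_{j-1})$. This map is the sum of the terms

$$(u_{j-1},u_j)\mapsto\big(u_{j-1}/2,\ u_j/2-T_j(u_{j-1})\big),\qquad2\le j\le m,$$

and of the end terms $u_1/2-T_1(0)$ and $u_m/2$. The terms are monotone by the Cauchy–Schwarz inequality. Assumption 3.1 holds with $b=2d$ and $L=2$, and $F(u)$ determines the values of all terms.

We have $\|y\|\le m^{3/2}$ and $\|u_j-y_j\|\le\sum_i\|F_i(u)\|\le\sqrt m\,\|F(u)\|$. For $\delta\in(0,1)$, apply Theorem 3.8 from the origin with $\varepsilon=\delta/(2m^2)$. It finds every $y_j$ to accuracy $\delta$ in

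$$\big(\log(4dm/\delta)\big)^{Cd^2}$$

rounds, each of which evaluates every $T_j$ once. Neither strict contraction nor smoothness is required.

**Example 5.2 (Methods that stay in a span).** In Example 5.1 take $d=1$, $T_1\equiv1$, and all other $T_j$ equal to the identity. The solution is $(1,\dots,1)$, at distance $\sqrt m$ from the origin.

Consider a method that starts at zero and whose points lie in the span of earlier values of $F$. The method of [10] with $\Omega=\mathbb R^m$ is of this kind. After fewer than $m$ evaluations, its points still have last coordinate zero. Then $\sum_jF_j=-1$, so $\|F\|\ge m^{-1/2}$. The residual bound in (1.4) therefore requires at least $m$ evaluations whenever $\varepsilon<1/(2m)$. This is the standard chain argument, and it gives the lower bound $\Omega(1/\varepsilon)$.

**Example 5.3 (Semilinear systems).** Let $F(x)=Bx+\Psi(x)$. Suppose $B$ is known, $B+B^T\succeq0$, $\|B\|\le L_0$, and $B_{ij}=0$ for $|i-j|\ge b$. Suppose the unknown map $\Psi$ is monotone and $L_0$-Lipschitz, and acts separately on given disjoint groups of at most $b$ consecutive variables.

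The banded Cholesky factorization writes $(B+B^T)/2$ as $\sum_ic_ic_i^T$, with $c_i$ supported in window $i$ and $\|c_i\|^2\le L_0$. The skew part splits into skew terms of norm at most $L_0$, by assigning the entries $(i,j)$ and $(j,i)$ with $j>i$ to window $i$. Thus (1.3) holds with $L=3L_0$, and $F(x)-Bx$ reveals the nonlinear terms. For these systems, Theorems 3.8 and 4.2 hold with ordinary evaluations of $F$.

## 6. Conclusion

For solvable banded sums of Lipschitz monotone maps with block-product constraints, the number of termwise evaluations needed for a relative residual $\varepsilon$ is polylogarithmic in $1/\varepsilon$ at fixed bandwidth, and independent of the dimension. The proof rests on Lemma 3.3, which dominates every candidate solution using short local lists, and on the low-rank covering result in Lemma 3.2.

We leave three questions open. Can the lists be computed efficiently? Can the dependence on $b$ be made polynomial? Does the bound extend to banded monotone maps for which no decomposition into monotone terms is available?
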